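\documentclass[12pt]{amsart}

\usepackage{amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\Spec}{\operatorname{Spec}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[A Short Proof of Stability for the Quadratic Method]
{A Short Proof of Stability for the Quadratic Projection Method}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Boulton and
Strauss \cite{bs1} that the quadratic projection method converges to
discrete eigenvalues, and does so stably under errors in its matrix
coefficients. The main estimate follows from one explicit choice of
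test vector.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Spectral pollution and the quadratic method}
Let $A$ be a self-adjoint operator, possibly unbounded, on an infinite
dimensional complex Hilbert space. Inner products are linear in the
first argument. Inside a gap of the essential spectrum, the Galerkin
eigenvalues of $A$ may accumulate at points which do not belong to
$\Spec(A)$. The quadratic method of Davies \cite{da}, Shargorodsky
\cite{sh} and Levitin and Shargorodsky \cite{lesh} avoids this
pollution by truncating $(A-z)^2$ instead of $A-z$.

Given a subspace $\cL\subset\Dom(A)$ with basis $\{e_1,\dots,e_n\}$,
one assembles the matrices
\begin{equation}\label{mat}
 [A_0]_{jk}=\langle Ae_j,Ae_k\rangle,\quad
 [A_1]_{jk}=\langle Ae_j,e_k\rangle,\quad
 [A_2]_{jk}=\langle e_j,e_k\rangle
\end{equation}
and looks for the points $z\in\C$ at which
\[
 M(z):=A_0-2zA_1+z^2A_2
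\]
is singular. In practice only approximations $\tilde A_p$ to the $A_p$
are available, and these need not be Hermitian. The polynomial actually
used is then
\[
 \tilde M(z):=\tilde A_0-2z\tilde A_1+z^2\tilde A_2 .
\]

Boulton and Strauss proved two results about the zeros of
$\det\tilde M$. The first, \cite[Theorem~3]{bs1}, says that a zero near
$\R$ must be near $\Spec(A)$. The second and principal one,
\cite[Theorem~5]{bs1}, concerns an isolated eigenvalue $\lambda$ of
finite multiplicity. If the trial spaces approximate its eigenspace,
and the errors are below a tolerance independent of $n$, then
eventually there is a zero close to $\lambda$ and none in a surrounding
annulus. (Statements in cited papers are numbered as in their arXiv
versions.)

\subsection{Earlier proofs of convergence}
The difficulty in the second result is to bound $M(z)$ from below on
the annulus, uniformly in $n$.

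Boulton's original argument \cite[Section~3]{bo1} has four steps. The
eigenvalue is moved away by a finite rank modification $\hat A$ of $A$.
The truncations of $(\hat A-z)^2$ are shown to have uniformly bounded
inverses. These inverses are compared with $(\hat A-z)^{-2}$ on the
eigenspace. Finally the modification is undone. The same scheme gives
the explicit bound in \cite[Lemma~4]{bs2}, and the proof of
\cite[Theorem~4.4]{st} also starts from such a modification. These
estimates are stated for $\cL\subset\Dom(A^2)$ or for bounded $A$, so a
further reduction is needed when only $\cL\subset\Dom(A)$ is known. In
\cite{boho} this reduction is made by a M\"obius transformation.

The proof in \cite{bs1} takes the lower bound from Boulton's paper
\cite{bo2}, which contains the first stability theorem of this kind. It
extends the bound to $\cL\subset\Dom(A)$ by constructing exponentially
close trial spaces in $\Dom(A^2)$. It then locates a zero of $\det M$
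by subharmonicity, and passes to $\det\tilde M$ through two results on
pseudospectra of matrix polynomials.

\subsection{A direct approach}
We obtain the lower bound by pairing $M(z)u$ with a single vector. To
form it, multiply the component of $u$ in the eigenspace by a suitable
phase and project the result back onto $\cL$. No auxiliary operator or
trial space is introduced, nothing is inverted in this step, and
$\Dom(A^2)$ plays no role. The mean value property, applied directly to
the perturbed polynomial, then gives the required zero, so
pseudospectra are not needed either. Apart from linear algebra, we use
only that property and the spectral theorem.

The ingredients have the following precedents. Estimating
$\Re\langle M(z)u,u\rangle$ by the spectral theorem is standard in this
subject; see \cite[Theorem~2]{bs1}. When $\cL$ contains the eigenspace
exactly, \cite[Lemma~5]{bs2} and \cite[Lemma~4.3]{st} exclude unwanted
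zeros by testing first against eigenvectors and then against $u$. Our
test vector merges these two tests and removes the need for exact
containment. Changing the sign of a test function on a finite
dimensional spectral subspace is familiar from the $T$-coercivity
method for Helmholtz problems \cite{ci}. Locating zeros by a maximum
principle goes back to \cite{da} and \cite{bo1}.

Section~\ref{sec2} gives a brief proof of the non-pollution theorem,
for completeness. Section~\ref{sec3}, which does not depend on it,
contains the whole proof of the convergence theorem. The argument
doubles the outer radius of the annulus in \cite{bs1} and gives an
explicit tolerance. In Section~\ref{sec4} we check on an example that
this tolerance is within a factor of two of the best possible. We do not
address the further results of \cite{bs2} and \cite{st} on multiplicity
and optimal rates.

\section{Stability of the Spectral Enclosure}\label{sec2}

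In this section the basis of $\cL$ is arbitrary, and $\beta>0$ is a
constant such that $\|\sum_j c_je_j\|\ge\beta\|\mathbf c\|$ for all
$\mathbf c\in\C^n$. Throughout, $\C^n$ carries the Euclidean norm and
matrices carry the operator norm.

\begin{theorem}[{\cite[Theorem~3]{bs1}}]\label{encl}
If $\|\tilde A_p-A_p\|\le\varepsilon_p$ for $p=0,1,2$ and
$\det\tilde M(\zeta)=0$, then
\[
 \dist[\Re\zeta,\Spec(A)]^2\le|\Im\zeta|^2+
 \beta^{-2}(\varepsilon_0+2|\zeta|\varepsilon_1+|\zeta|^2\varepsilon_2).
\]
\end{theorem}

\begin{proof}
Take $\mathbf c\in\ker\tilde M(\zeta)$ such that
$u=\sum_j\overline{c_j}e_j$ has norm one. Then
$\|\mathbf c\|\le\beta^{-1}$, and by \eqref{mat}
\begin{align*}
 \|(A-\Re\zeta)u\|^2-|\Im\zeta|^2
 &=\Re\,\mathbf c^*M(\zeta)\mathbf c
  =\Re\,\mathbf c^*[M(\zeta)-\tilde M(\zeta)]\mathbf c\\
 &\le\beta^{-2}
 (\varepsilon_0+2|\zeta|\varepsilon_1+|\zeta|^2\varepsilon_2).
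\end{align*}
By the spectral theorem,
$\|(A-\Re\zeta)u\|\ge\dist[\Re\zeta,\Spec(A)]$.
\end{proof}

This is the argument of \cite[Theorem~2.3]{boho} with an error term
retained.

\section{Stability of Convergence to a Discrete Eigenvalue}\label{sec3}

Fix an isolated eigenvalue $\lambda$ of $A$ of finite multiplicity, and
put
\[
 \cE:=\ker(A-\lambda),\qquad
 d:=\dist[\lambda,\Spec(A)\setminus\{\lambda\}]\in(0,\infty).
\]
Let $\cL_n\subset\Dom(A)$ be subspaces of dimension $n$, not
necessarily nested. Each has an orthonormal basis $\{e_1,\dots,e_n\}$,
which may depend on $n$. We write $\Pi_n$ for the orthogonal projection
onto $\cL_n$, and $A_p^{(n)}$ and $M_n(z)$ for the corresponding
matrices. The hypothesis of \cite{bs1} is that, as $n\to\infty$,
\begin{equation}\tag{H}
 \Big\|\sum_{j=1}^n\langle A^p\Pi_n\phi,A^qe_j\rangle e_j
 -\lambda^{p+q}\phi\Big\|\to0
 \qquad(\phi\in\cE,\ \ p,q=0,1).
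\end{equation}

\begin{theorem}\label{main}
Assume \textup{(H)}. Let $0<\delta<d/2$ and $\rho:=|\lambda|+d/2$. Let
$\varepsilon_0,\varepsilon_1,\varepsilon_2>0$ be any numbers with
\begin{equation}\label{tol}
 \varepsilon:=\varepsilon_0+2\rho\varepsilon_1+\rho^2\varepsilon_2
 <\delta^2/2 .
\end{equation}
Then there is an $N$ such that, for all $n>N$ and all
$\tilde A_p\in\C^{n\times n}$ with
$\|\tilde A_p-A_p^{(n)}\|\le\varepsilon_p$ $(p=0,1,2)$, the polynomial
$\det\tilde M(z)$ has
\begin{itemize}
\item[(a)] at least one zero in the disc $|z-\lambda|<\delta$,
\item[(b)] no zero in the annulus $\delta\le|z-\lambda|\le d/2$.
\end{itemize}
\end{theorem}

This contains \cite[Theorem~5]{bs1}, which has $d/4$ in place of $d/2$
and asserts the existence of suitable $\varepsilon_p$. We prove it
after fixing some notation and establishing one lemma.

\medskip

Identify a matrix $B\in\C^{n\times n}$ with the operator on $\cL_n$
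given by $\langle Be_j,e_k\rangle=[B]_{jk}$. This operator is
represented by the transpose of $B$, so norms and determinants are
unchanged. For $u,v\in\cL_n$ we then have
\begin{equation}\label{form}
 \langle M_n(z)u,v\rangle
 =\langle Au,Av\rangle-2z\langle Au,v\rangle+z^2\langle u,v\rangle ,
\end{equation}
and in particular $M_n(z)^*=M_n(\overline z)$.

The sum in (H) equals $A^{(n)}_{2-p-q}\Pi_n\phi$. Thus (H) says that,
for each $\phi\in\cE$, the three coefficients of the polynomial
$M_n(z)\Pi_n\phi-(z-\lambda)^2\phi$ tend to zero. They are linear in
$\phi$ and $\dim\cE<\infty$, so
\begin{equation}\label{eta}
 \eta_n:=\max_{\substack{\phi\in\cE,\ \|\phi\|=1\\ |z-\lambda|\le d/2}}
 \|M_n(z)\Pi_n\phi-(z-\lambda)^2\phi\|\longrightarrow0 .
\end{equation}

\begin{lemma}\label{low}
For every $n$, every $u\in\cL_n$ and every $z$ with
$|z-\lambda|\le d/2$,
\[
 \|M_n(z)u\|\ge\big(|z-\lambda|^2-2\eta_n\big)\|u\| .
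\]
\end{lemma}

\begin{proof}
Put $w=z-\lambda$ and write $w^2=\theta|w|^2$ with $|\theta|=1$.
Decompose $u=\phi+\psi$ with $\phi\in\cE$ and $\psi\perp\cE$. The test
vector is
\[
 v:=\Pi_n(\theta\phi+\psi)=u+(\theta-1)\Pi_n\phi .
\]
The first expression shows that $\|v\|\le\|u\|$. We pair $M_n(z)u$ with
each term of the second.

For real $t$ with $|t|\ge d\ge2|w|$ we have
\[
 \Re\,(t-w)^2=2(\Re w-t/2)^2+t^2/2-|w|^2\ge|w|^2 .
\]
The spectral measure $\mu$ of $A$ associated with $u$ has mass
$\|\phi\|^2$ at $\lambda$. Its remaining mass $\|\psi\|^2$ lies in
$\{x:|x-\lambda|\ge d\}$. Hence, by \eqref{form},
\begin{equation}\label{first}
 \Re\langle M_n(z)u,u\rangle=\int_\R\Re\,(x-z)^2\,d\mu(x)
 \ge\Re(w^2)\|\phi\|^2+|w|^2\|\psi\|^2 .
\end{equation}
Next, the definition of $\eta_n$, used at the point $\overline z$,
gives
\begin{equation}\label{second}
 \langle M_n(z)u,\Pi_n\phi\rangle
 =\langle u,M_n(\overline z)\Pi_n\phi\rangle
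 =w^2\|\phi\|^2+r,\qquad|r|\le\eta_n\|u\|^2 .
\end{equation}
Multiply \eqref{second} by $\overline\theta-1$ and add its real part to
\eqref{first}. Since $(\overline\theta-1)w^2=|w|^2-w^2$, the terms in
$\Re(w^2)$ cancel, and
\[
 \|M_n(z)u\|\,\|u\|\ge\Re\langle M_n(z)u,v\rangle
 \ge\big(|w|^2-2\eta_n\big)\|u\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix a unit vector $\phi\in\cE$ and put $u_n=\Pi_n\phi$. By (H) with
$p=q=0$ we have $u_n\to\phi$. In view of \eqref{tol} and \eqref{eta},
we can choose $N$ so that
\[
 \|u_n\|\ge1/2\quad\text{and}\quad2\eta_n+\varepsilon<\delta^2/2
 \qquad\text{for all }n>N .
\]
Let $n>N$ and let the $\tilde A_p$ be as in the statement. Then
$\|\tilde M(z)-M_n(z)\|\le\varepsilon$ for $|z-\lambda|\le d/2$, so
Lemma~\ref{low} gives
\begin{equation}\label{ann}
 \|\tilde M(z)u\|\ge\tfrac12\delta^2\|u\|
 \qquad(u\in\cL_n,\ \ \delta\le|z-\lambda|\le d/2).
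\end{equation}
This proves (b). At the centre of the annulus, on the other hand,
\begin{equation}\label{cen}
 \|\tilde M(\lambda)u_n\|\le\eta_n+\varepsilon\|u_n\|
 \le(2\eta_n+\varepsilon)\|u_n\|<\tfrac12\delta^2\|u_n\| .
\end{equation}
Suppose that (a) fails. Then, by (b), $\det\tilde M$ has no zero in the
closed disc $|z-\lambda|\le\delta$, and
\[
 f(z):=\tilde M(z)^{-1}\tilde M(\lambda)u_n
\]
is holomorphic in a neighbourhood of that disc. By \eqref{ann} and
\eqref{cen}, $\|f(z)\|<\|u_n\|$ on the circle $|z-\lambda|=\delta$. But
the mean of $f$ over this circle is $f(\lambda)=u_n$, a contradiction.
\end{proof}

\begin{remark}
Let $G_n(z)$ be the least singular value of $M_n(z)$. For $n>N$ and
$|z-\lambda|\le d/2$, Lemma~\ref{low} and \eqref{eta} give
\[
 |z-\lambda|^2-2\eta_n\le G_n(z)\le
 \big(|z-\lambda|^2+\eta_n\big)/\|u_n\| .
\]
Hence $G_n(z)\to|z-\lambda|^2$ uniformly on this disc. This contains
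\cite[Lemmas~8 and~9]{bs1} and shows that the constant $s$ in the
latter can be taken equal to $1$.
\end{remark}

\section{A Model Case}\label{sec4}

Let $\{e_j\}_{j\ge1}$ be the standard basis of $\ell^2$, and take
\[
 Au=u-\langle u,e_1\rangle e_1,\qquad
 \cL_n=\operatorname{span}\{e_1,\dots,e_n\},\qquad n\ge2 .
\]
Then $\lambda=0$ is a simple eigenvalue, $d=1$, and (H) holds with
$\eta_n=0$. The polynomial is diagonal:
\[
 M_n(z)=\operatorname{diag}\big(z^2,(z-1)^2,\dots,(z-1)^2\big).
\]

For real $z>1/2$ we have $\|M_n(z)e_2\|=(z-1)^2<z^2$. So the radius
$d/2$ in Lemma~\ref{low} cannot be increased.

Now let $0<\delta<1/2$, put $\tilde A_0=A_0^{(n)}+\delta^2I$, and leave
the other two coefficients unchanged. The zeros of $\det\tilde M$ are
$\pm i\delta$ and $1\pm i\delta$, and none lies in the open disc
$|z|<\delta$. Conclusion (a) therefore fails, for every $n\ge2$, once
an error of size $\delta^2$ in $A_0$ is allowed. Thus the bound
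$\delta^2/2$ in \eqref{tol} cannot be replaced by any number larger
than $\delta^2$.

\end{document}
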